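\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\grad}{\nabla}
\newcommand{\Hess}{\nabla^2}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{The Square-Root Cost of Discretizing the DCA Flow\\under a Global Metric DC-PL Inequality}
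\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The damped difference-of-convex algorithm (DCA) for \(f=g-h\) is an Euler scheme, with step \(\eta\in(0,1]\), for the gradient flow of \(f\) in the metric \(\Hess g\). Under a metric DC-PL inequality with constant \(\sigma\), the objective gap decays along the flow at least as fast as \(e^{-2\sigma t}\). Niu proved that the scheme contracts the gap by the factor \(1-\eta(1-\eta)\sigma/\kappa\), where \(\kappa\) is the condition number of \(g\). We determine how much of this loss is real when the inequality and the bounds on \(\Hess g\) hold on the whole space and no upper bound is imposed on \(\Hess h\). We first show that the worst one-step factor is \(1-2\eta\sigma/\sqrt\kappa+O(\eta\sigma/\kappa)\). Our main result is that a loss of order \(\sqrt\kappa\) can persist for arbitrarily many steps. There are absolute constants \(c_0,\sigma_0>0\) such that, for \(\sigma\le\sigma_0\) and \(e^{-c_0\sqrt\kappa}\le\eta\le1\), the number of iterations needed to reach relative accuracy \(\varepsilon\le1/2\), in the worst case over all dimensions, is
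\(\Theta\bigl(\frac{\sqrt\kappa}{\eta\sigma}\log\frac1\varepsilon\bigr)\).
Thus steps that are polynomially small in \(\kappa\) do not recover the rate of the flow, and for \(\sigma\le\sigma_0\) no constant under-relaxation improves the worst case of classical DCA by more than an absolute factor. On the real line, in contrast, the loss disappears after \(\log(\kappa/\sigma)\) steps. If the inequality is assumed only on a convex set containing the iterates, the full factor \(\kappa\) is necessary.
\end{abstract}

\noindent\textbf{Keywords.}
DCA, damped DCA, mirror descent, Hessian-Riemannian metric, Polyak-Lojasiewicz inequality, lower bounds.

\medskip
\noindent\textbf{MSC 2020.}
90C26, 90C30, 90C60, 65K05.

\section{Introduction}
\label{sec:intro}

Consider the difference-of-convex (DC) program
\[
\min_{x\in\R^n} f(x):=g(x)-h(x),
\]
where \(g,h\in C^2(\R^n)\) are convex and \(G(x):=\Hess g(x)\) satisfies \(\mu I\preceq G(x)\preceq LI\) with \(\mu>0\). We write \(\kappa:=L/\mu\), \(f_\star:=\inf f\), and \(\norm{v}_M^2:=v^\top Mv\). A step of the difference-of-convex algorithm (DCA) \cite{PhamLeThi1997} solves \(\grad g(x_{k+1})=\grad h(x_k)\). Niu \cite{Niu2026} embedded this step in the damped family
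\begin{equation}
\label{eq:dca}
\grad g(x_{k+1})=(1-\eta)\grad g(x_k)+\eta\grad h(x_k),
\qquad \eta\in(0,1],
\end{equation}
which is mirror descent on \(f\) with mirror map \(g\) and step \(\eta\). As \(\eta\downarrow0\), the iterates approach the flow \(G(x)\dot x=-\grad f(x)\). The Polyak-Lojasiewicz (PL) condition adapted to this flow is the \emph{metric DC-PL inequality}
\begin{equation}
\label{eq:pl}
\norm{\grad f(x)}_{G(x)^{-1}}^2\ge2\sigma\bigl(f(x)-f_\star\bigr),
\end{equation}
called the mirror PL inequality in \cite{Chewi2020}.

Under \eqref{eq:pl}, Theorems~3.8 and~3.9 of \cite{Niu2026} bound the relative objective gap by
\begin{equation}
\label{eq:niu}
e^{-2\sigma t}\quad\text{for the flow},
\qquad\qquad
\Bigl(1-\frac{\eta(1-\eta)\sigma}{\kappa}\Bigr)^{k}\quad\text{for the scheme}.
\end{equation}
At equal times \(t=k\eta\), the two exponents differ by a factor of at least order \(\kappa\), however small \(\eta\) is. The discrete bound is also best at \(\eta=\frac12\), while the local rate is best at \(\eta=1\), and \cite{Niu2026} interprets this as a tradeoff between global and local behavior. We ask which of these features belong to the algorithm and which belong to the estimate.

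Other linear rates for DCA and mirror descent use different hypotheses. Some assume the Euclidean PL inequality \cite{Abbaszadehpeivasti2024,Radhakrishnan2020}, and deducing it from \eqref{eq:pl} is what produces the factor \(\kappa\). Others assume a PL-type inequality for Bregman divergences \cite{Bauschke2019,Faust2023}, which already carries information about a finite step. For gradient descent, where \(\kappa=1\), Cortild and Ketels \cite{CortildKetels2026} obtained the exact factor \((1-\eta\sigma)^2\). Yue, Fang and Lin \cite{YueFangLin2023} proved a lower bound for first-order methods under the Euclidean PL inequality, and Dragomir, Taylor, d'Aspremont and Bolte \cite{Dragomir2022} proved one for Bregman methods on convex problems. To our knowledge, no earlier lower bound shows that the long-run rate under \eqref{eq:pl} must depend on \(\kappa\) at all.

We find that, when \eqref{eq:pl} holds globally, the scheme loses a factor of order \(\sqrt\kappa\). One slow step is easy to produce, because \(G\) may be small at \(x_k\) and large along the rest of the step. A long sequence of slow steps is much harder to produce, since \eqref{eq:pl} must also hold at every point where \(G\) is large. On the line it is impossible. Our example uses many coordinates, and at each step one more of them passes from small to large curvature.

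\paragraph{Contributions.}
In the first three items, \eqref{eq:pl} is assumed on all of \(\R^n\), with \(\sigma\in(0,1)\). As in \eqref{eq:niu}, no upper bound on \(\Hess h\) is involved.
\begin{enumerate}
\item We show that each step contracts the gap by the factor \((1-\eta\sigma/\kappa)\bigl(1-2\eta\sigma/(1+\sqrt\kappa)\bigr)\), and that no factor below \((1-\eta\sigma/\sqrt\kappa)^2\) is valid (Theorem~\ref{thm:upper} and Proposition~\ref{prop:one-step}).
\item For \(\sigma\le\sigma_0\), \(\eta\ge e^{-c_0\sqrt\kappa}\) and every \(N\), we construct a \(C^\infty\) problem on which each of \(N\) consecutive steps removes at most a fraction \(C_0\eta\sigma/\sqrt\kappa\) of the gap (Theorem~\ref{thm:lower}). Here \(c_0,C_0,\sigma_0\) are absolute constants, and the dimension is \(O(N+\sqrt\kappa/(\eta\sigma))\). In this range of parameters, this determines the dimension-free iteration complexity up to an absolute factor (Corollary~\ref{cor:complexity}).
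\item For \(n=1\), we show that the rate of the flow is recovered, up to an absolute factor, after \(\log(\kappa/\sigma)\) steps (Proposition~\ref{prop:line}).
\item The discrete bound in \eqref{eq:niu} needs \eqref{eq:pl} only on a compact convex set containing the iterates. Under that weaker hypothesis, we show that its dependence on \(\kappa\) cannot be improved (Proposition~\ref{prop:thin}).
\end{enumerate}

Section~\ref{sec:upper} contains the upper bound and the low-dimensional results. Section~\ref{sec:realization} reduces the lower bound to finding a finite set of points with three properties. Section~\ref{sec:lower} constructs such a set.

\section{A Square-Root Rate for the Damped Scheme}
\label{sec:upper}

For \(\kappa\ge1\) and \(\sigma\in(0,1)\), let \(\cF_n(\kappa,\sigma)\) be the class of pairs of convex functions \(g,h\in C^2(\R^n)\) such that \(f_\star>-\infty\), inequality \eqref{eq:pl} holds on \(\R^n\), and \(\mu I\preceq G\preceq LI\) on \(\R^n\) for some \(\mu>0\) and \(L=\kappa\mu\). Put
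\[
\Delta(x):=f(x)-f_\star,
\qquad
D_g(z,x):=g(z)-g(x)-\ip{\grad g(x)}{z-x}.
\]
The worst-case ratio \(R_N(\kappa,\sigma,\eta)\) is the supremum of \(\Delta(x_N)/\Delta(x_0)\) over all \(n\), all pairs in \(\cF_n(\kappa,\sigma)\), and all sequences \eqref{eq:dca} with \(\Delta(x_0)>0\). We use the three-point identity
\begin{equation}
\label{eq:three-point}
D_g(z,x')=D_g(z,x)+D_g(x,x')+\ip{\grad g(x)-\grad g(x')}{z-x}.
\end{equation}

\subsection{Bregman divergence and metric length}

Inequality \eqref{eq:pl} controls \(f\) in terms of length in the metric \(G\), while the scheme is governed by \(D_g\). The square root arises when these two quantities are compared.

\begin{lemma}
\label{lem:length}
Assume \(\mu I\preceq G\preceq LI\). If \(z:[0,\ell]\to\R^n\) is a \(C^1\) curve with \(\norm{\dot z}_{G(z)}\le1\), then
\[
D_g(z(\ell),z(0))\le\frac{1+\sqrt\kappa}{4}\,\ell^2.
\]
\end{lemma}

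\begin{proof}
Let \(y=\grad g(z)\), \(c=\sqrt{\mu L}\) and \(w=y+cz\), and let bars denote values at time \(\ell/2\). We have \(\norm{\dot z}\le1/\sqrt\mu\) and \(\norm{\dot y}\le\sqrt L\). The eigenvalues of \(G^{1/2}+cG^{-1/2}\) are at most \(\sqrt L+\sqrt\mu\), so \(\norm{\dot w}\le\sqrt L+\sqrt\mu\). The functions
\[
\Phi(t)=D_g(z(t),\bar z)+\frac c2\norm{z(t)-\bar z}^2,
\qquad
\Psi(t)=D_g(\bar z,z(t))+\frac1{2c}\norm{y(t)-\bar y}^2
\]
vanish at \(\ell/2\). Their derivatives are \(\ip{w-\bar w}{\dot z}\) and \(c^{-1}\ip{w-\bar w}{\dot y}\), and both are at most \((1+\sqrt\kappa)|t-\ell/2|\) in absolute value. Hence \(\Phi(\ell)\) and \(\Psi(0)\) are at most \((1+\sqrt\kappa)\ell^2/8\). By \eqref{eq:three-point} with \(x=\bar z\) and Young's inequality, \(D_g(z(\ell),z(0))\le\Phi(\ell)+\Psi(0)\).
\end{proof}

\subsection{The contraction estimate}

The next proof follows an ascent curve from the new iterate and compares it with the majorant that the step minimizes. For the Euclidean metric, this is the argument of \cite[Lemma~2.1 and Theorem~3.1]{CortildKetels2026}. Lemma~\ref{lem:length} allows us to use it in a variable metric.

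\begin{theorem}
\label{thm:upper}
Let \((g,h)\in\cF_n(\kappa,\sigma)\) and \(\eta\in(0,1]\). Every step of \eqref{eq:dca} satisfies
\begin{equation}
\label{eq:upper}
\Delta(x_{k+1})\le
\Bigl(1-\frac{\eta\sigma}{\kappa}\Bigr)
\Bigl(1-\frac{2\eta\sigma}{1+\sqrt\kappa}\Bigr)\Delta(x_k).
\end{equation}
\end{theorem}

\begin{proof}
Write \(x=x_k\) and \(x^+=x_{k+1}\), so that \(\grad g(x)-\grad g(x^+)=\eta\grad f(x)\). Put \(U=\Delta(x)-\eta^{-1}D_g(x,x^+)\). Convexity of \(h\), the bound \(\eta\le1\) and \eqref{eq:three-point} give, for all \(z\),
\begin{equation}
\label{eq:majorant}
\Delta(z)\le\Delta(x)+\ip{\grad f(x)}{z-x}+\frac1\eta D_g(z,x)=U+\frac1\eta D_g(z,x^+).
\end{equation}
Since \(g\) is convex with \(L\)-Lipschitz gradient, \(D_g(x,x^+)\ge\eta^2\norm{\grad f(x)}^2/(2L)\). By \eqref{eq:pl}, \(\norm{\grad f(x)}^2\ge2\mu\sigma\Delta(x)\). Hence \(U\le(1-\eta\sigma/\kappa)\Delta(x)\).

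Let \(\vartheta=2\eta\sigma/(1+\sqrt\kappa)<1\). We may assume \(\Delta(x^+)>0\). The vector field \(G^{-1}\grad f/\norm{\grad f}_{G^{-1}}\) is continuous and bounded on \(\{\Delta>0\}\) and has unit length in the metric \(G\). Along its integral curves, \eqref{eq:pl} gives
\[
\frac{\dd}{\dd t}\sqrt{\Delta}=\frac{\norm{\grad f}_{G^{-1}}}{2\sqrt\Delta}\ge\sqrt{\sigma/2}.
\]
By Peano's theorem and continuation, there is therefore an integral curve \(z\) on \([0,\infty)\) with \(z(0)=x^+\). It reaches the level \(\Delta=\Delta(x^+)/(1-\vartheta)^2\) at a time \(\ell\) with
\[
\ell^2\le\frac2\sigma\,\frac{\vartheta^2\Delta(x^+)}{(1-\vartheta)^2}.
\]
Applying \eqref{eq:majorant} at \(z(\ell)\) and using Lemma~\ref{lem:length}, we obtain
\[
\frac{\Delta(x^+)}{(1-\vartheta)^2}
\le U+\frac{1+\sqrt\kappa}{4\eta}\ell^2
\le U+\frac{\vartheta\,\Delta(x^+)}{(1-\vartheta)^2}.
\]
Thus \(\Delta(x^+)\le(1-\vartheta)U\).
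\end{proof}

The proof needs \eqref{eq:pl} only on the sublevel set \(\{\Delta\le(1-\vartheta)^{-2}\Delta(x_0)\}\).

\subsection{One step and many steps on the line}

\begin{proposition}
\label{prop:one-step}
For all \(\kappa\ge1\), \(\sigma\in(0,1)\) and \(\eta\in(0,1]\), one has \(R_1(\kappa,\sigma,\eta)\ge(1-\eta\sigma/\sqrt\kappa)^2\). Examples with \(n=1\) suffice.
\end{proposition}

\begin{proof}
For \(\tau\in(0,1)\), let \(\varphi\) be smooth and nonincreasing, with \(\varphi=\sqrt\kappa\) on \((-\infty,1-\tau]\) and \(\varphi=1\) on \([1,\infty)\). Set \(g''=\varphi^2\), \(u(x)=\int_0^x\varphi\), \(f=\sigma u^2/2\) and \(h=g-f\). Then \(h''=(1-\sigma)\varphi^2-\sigma u\varphi'\ge0\), and \eqref{eq:pl} holds with equality. The step from \(x_0=1\) is determined by \(\int_{x_1}^1\varphi^2=\eta\sigma u(1)\). As \(\tau\downarrow0\), we get \(x_1\to1-\eta\sigma/\sqrt\kappa\) and \(f(x_1)/f(x_0)\to(1-\eta\sigma/\sqrt\kappa)^2\).
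\end{proof}

The factor in \eqref{eq:upper} exceeds this lower bound by exactly
\(\frac{\eta\sigma(1-\eta\sigma)}{\kappa}\cdot\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\).
Consequently,
\[
R_1(\kappa,\sigma,\eta)=1-\frac{2\eta\sigma}{\sqrt\kappa}+O\Bigl(\frac{\eta\sigma}{\kappa}\Bigr).
\]
The two bounds also give \(R_1(\kappa,\sigma,1)<1-\sigma/\sqrt\kappa<R_1(\kappa,\sigma,\frac12)\). The full step therefore has a strictly better worst-case contraction factor than the half step.

The slow step above greatly increases \(|f'|\), and this cannot happen repeatedly.

\begin{proposition}
\label{prop:line}
Let \((g,h)\in\cF_1(\kappa,\sigma)\), \(\eta\in(0,1]\) and \(N\ge1\). Then
\[
\Delta(x_N)\le\Bigl(1+\eta(\sigma/\kappa)^{1/(2N)}\Bigr)^{-2\sigma N}\Delta(x_0).
\]
In particular, \(\Delta(x_N)\le(1+\eta/2)^{-2\sigma N}\Delta(x_0)\) whenever \(N\ge\log(\kappa/\sigma)\).
\end{proposition}

\begin{proof}
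Assume \(\Delta(x_N)>0\). Then \(p_k:=f'(x_k)\ne0\) for \(k\le N\), and by reflection we may take \(p_0>0\). Suppose \(p_k>0\). For \(z\in[x_{k+1},x_k]\), put \(y=g'(z)-g'(x_{k+1})\in[0,\eta p_k]\). Monotonicity of \(h'\) gives
\[
(1-\eta)p_k+y\le f'(z)\le p_{k+1}+y.
\]
Hence \(p_{k+1}>0\), and \eqref{eq:pl} yields \((\log\Delta)'\ge2\sigma g''/(p_{k+1}+y)\) on this interval. We integrate, sum over \(k\), and use convexity of \(t\mapsto\log(1+\eta e^t)\):
\[
\log\frac{\Delta(x_0)}{\Delta(x_N)}
\ge2\sigma\sum_{k<N}\log\Bigl(1+\eta\frac{p_k}{p_{k+1}}\Bigr)
\ge2\sigma N\log\Bigl(1+\eta(p_0/p_N)^{1/N}\Bigr).
\]
Finally, \(p_0^2\ge2\mu\sigma\Delta(x_0)\), while \(f''\le L\) implies \(p_N^2\le2L\Delta(x_N)\le2L\Delta(x_0)\).
\end{proof}

\subsection{The inequality on a convex set only}

Theorem~3.9 of \cite{Niu2026} assumes \eqref{eq:pl} on a compact convex set \(K\) containing the iterates, with \(f_\star\) replaced by \(\inf_Kf\). An ascent curve may leave such a set immediately. The next example shows that, in this setting, no contraction factor below \((1-\eta\sigma/\kappa)^2\) is valid, even on average over many steps.

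\begin{proposition}
\label{prop:thin}
Let \(\kappa>1\), \(\sigma\in(0,1)\), \(\eta\in(0,1]\), \(N\ge1\) and \(1-\eta\sigma<r<1-\eta\sigma/\kappa\). Let \(K=[0,1]\times\{0\}\). There are convex \(g,h\in C^\infty(\R^2)\) with \(I\preceq G\preceq\kappa I\), \(\min_Kf=0\), and \(\norm{\grad f}_{G^{-1}}^2\ge2\sigma f\) on \(K\), such that the iterates from \(x_0=(1,0)\) stay in \(K\) and satisfy \(f(x_k)=r^{2k}f(x_0)>0\) for \(k\le N\).
\end{proposition}

\begin{proof}
Let \(\Omega=\bigcup_{0\le k<N}(r^{k+1},r^k)\). Choose a smooth \(\phi\) with \(1\le\phi''\le\kappa\) such that \(\phi''-1\) has compact support in \(\Omega\) and \(\phi''\) has mean \(\eta\sigma/(1-r)\in(1,\kappa)\) on each component of \(\Omega\). Choose \(a\in C_c^\infty(\Omega)\) equal to \(1\) on the support of \(\phi''-1\). Set
\[
g(t,w)=\phi(t)+\frac{w^2}2,
\qquad
f(t,w)=\frac\sigma2t^2+\tau a(t)\sin\frac w\tau-Mw^2,
\qquad h=g-f.
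\]
For small \(\tau>0\) we have \(h_{tt}\ge(1-\sigma)/2\), and \(h_{tw}\) is bounded. So \(h\) is convex once \(M\) is large. On \(K\) we have \(f=\sigma t^2/2\) and \(\grad f=(\sigma t,a(t))\). The required inequality holds there because, for each \(t\), either \(\phi''(t)=1\) or \(a(t)=1\). Since \(a(r^k)=0\) and \(\phi'(r^k)-\phi'(r^{k+1})=\eta\sigma r^k\) for \(k<N\), we get \(x_k=(r^k,0)\) for \(k\le N\). Each later step multiplies \(x_k\) by \(1-\eta\sigma\).
\end{proof}

This function is unbounded below on \(\R^2\). The work in the next two sections lies in enforcing \eqref{eq:pl} everywhere.

\section{From Finite Configurations to Smooth DC Problems}
\label{sec:realization}

Fix \(\gamma\ge1\) and a set of coordinates \(W\subset\{2,\dots,n\}\). Let \(Q(x)\) be the diagonal matrix with \(Q(x)_{ii}=\gamma^2\) if \(i\in W\) and \(x_i<0\), and \(Q(x)_{ii}=1\) otherwise. Define
\[
\hat x:=Q(x)^{1/2}x,
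\qquad
A(x):=\norm{\hat x},
\qquad
q(x):=\tfrac12A(x)^2.
\]
The map \(x\mapsto\hat x\) is an increasing bijection in each coordinate. Each \(|\hat x_i|\) is a convex function of \(x_i\), so \(A\) is convex. It is also \(\gamma\)-Lipschitz, and \(A(x)\ge\norm x\). The function \(q\) has the Lipschitz gradient \(\grad q(x)=Q(x)x\).

We shall build an objective that is close to \(q\) on a polyhedron \(P\) and drops steeply just outside \(P\). Outside \(P\), the steep slope gives \eqref{eq:pl}. On \(P\), we need an ascent direction that stays in \(P\). At a vertex, the normal cone gives enough freedom to prescribe the next iterate.

Let \(\cV\subset\R^n\) be finite, let \(e_1\) be the first coordinate vector, and put
\[
P:=\conv\cV+\R_+e_1,
\qquad
P_v:=\conv\{u\in\cV:Q(u)\preceq Q(v)\}+\R_+e_1
\quad(v\in\cV).
\]

\begin{proposition}
\label{prop:realization}
Let \(\eta\in(0,1]\), \(s=\eta/3\), \(\theta\in(0,\frac14]\) and \(x_0,\dots,x_N\in\cV\). Define
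\[
\nu_l:=\grad q(x_{l+1})-(1-s)\grad q(x_l),
\qquad 0\le l<N.
\]
Assume the following.
\begin{enumerate}
\item[\textup{(H1)}] We have \(0\notin P\), and the matrices \(Q(v)\), \(v\in\cV\), are totally ordered by \(\preceq\).
\item[\textup{(H2)}] For \(0\le l<N\), we have \(\ip{\nu_l}{e_1}=0\), \(\norm{\nu_l}<3\gamma sA(x_l)\), and \(\ip{\nu_l}{v-x_l}<0\) for all \(v\in\cV\setminus\{x_l\}\).
\item[\textup{(H3)}] For each \(v\in\cV\) there is \(v'\in P\) such that
\[
\ip{\grad q(z)}{v'-v}>2\theta A(v)\norm{v'-v}_{Q(v)}
\qquad\text{for all }z\in P_v\text{ with }A(z)\le2A(v).
\]
\end{enumerate}
Then, for every \(\varepsilon>0\), there are a \(C^\infty\) pair \((g,h)\in\cF_n(13\gamma^2,\theta^2/6)\) with \(\min f=0\) and iterates \(\tilde x_0,\dots,\tilde x_N\) of \eqref{eq:dca} such that \(|f(\tilde x_k)-q(x_k)|<\varepsilon\) for \(0\le k\le N\).
\end{proposition}

\begin{proof}
Translate all points by a small positive multiple of \(\sum_{i\in W}e_i\). This changes neither the matrices \(Q(v)\) nor the numbers \(\ip{\nu_l}{e_1}\). The condition \(0\notin P\) and the strict inequalities persist, those in (H3) by compactness of the sublevel sets of \(A\). The values \(q(x_k)\) change arbitrarily little. We may thus assume that \(v_i\ne0\) for all \(v\in\cV\) and \(i\in W\).

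\medskip\noindent
\emph{Step 1: ascent directions in \(P\).}
For \(z\in P\), let \(\bar Q\) be the diagonal matrix with entries \(\gamma^2\) where \(i\in W\) and \(z_i\le0\), and entries \(1\) elsewhere. Then \(Q\preceq\bar Q\) near \(z\). We claim that there is \(\xi\) such that
\begin{equation}
\label{eq:ascent}
z+t\xi\in P\ \text{ for small }t>0,
\qquad
\ip{\grad A(z)}{\xi}>\theta\norm{\xi}_{\bar Q}.
\end{equation}
Write \(z\) as a convex combination of points of \(\cV\), with positive weights, plus a nonnegative multiple of \(e_1\). Among these points, let \(v\) have the largest matrix \(Q(v)\). Then \(z\in P_v\). If \(i\in W\) and \(v_i>0\), all these points have positive \(i\)th coordinate, so \(z_i>0\). Hence \(\bar Q\preceq Q(v)\). Since \(v\) has positive weight, \(z+t(p-v)\in P\) for each \(p\in P\) and small \(t>0\).

If \(A(z)\le2A(v)\), then \(\xi=v'-v\) satisfies \eqref{eq:ascent}, by (H3) and \(\grad A=\grad q/A\). Otherwise take \(\xi=z-v\). Convexity of \(A\) gives
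\[
\ip{\grad A(z)}{\xi}\ge A(z)-A(v)>\tfrac13\bigl(A(z)+A(v)\bigr)\ge\tfrac13\norm{\xi}_{\bar Q},
\]
because \(\norm z_{\bar Q}=A(z)\) and \(\norm v_{\bar Q}\le A(v)\). This proves the claim.

\medskip\noindent
\emph{Step 2: the smooth pair.}
Let \(\beta=3\gamma\) and \(B=\beta\dist(\cdot,P)\), and let \(\Pi\) be the projection onto \(P\). Recall that \(\grad(B^2/2)=\beta^2(I-\Pi)\) and that \(I-\Pi\) is \(1\)-Lipschitz. Let \(Z\) be a random vector with a smooth density supported in the unit ball. For \(\tau>0\), define
\[
A_\tau(x)=\bigl(\mathbb E\,A(x+\tau Z)^2\bigr)^{1/2},
\qquad
B_\tau(x)=\bigl(\mathbb E\,B(x+\tau Z)^2+\tau^2\bigr)^{1/2}.
\]
These functions are positive and smooth. By Minkowski's inequality they are convex, they are Lipschitz with constants \(\gamma\) and \(\beta\), and
\[
|A_\tau-A|\le\gamma\tau,\qquad |B_\tau-B|\le(\beta+1)\tau.
\]
Moreover, \(\Hess(A_\tau^2/2)(x)=\mathbb E\,Q(x+\tau Z)\) and \(0\preceq\Hess(B_\tau^2/2)\preceq\beta^2I\).

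Choose a smooth \(\omega\) with \(\omega=0\) on \([0,1]\), \(\omega=1\) on \([3,\infty)\) and \(0\le r\omega'(r)\le1\). This is possible because \(\log3>1\). Put
\[
\chi(b)=b^2+\int_b^\infty2r\bigl(1-\omega(r/\sqrt\tau)\bigr)\dd r.
\]
Then \(\chi'(b)=2b\,\omega(b/\sqrt\tau)\) and \(0\le\chi(b)-b^2\le9\tau\), with \(\chi(b)=b^2\) for \(b\ge3\sqrt\tau\). Adapting the standard DC decomposition of a squared difference, we set
\[
g_\tau=\tfrac32A_\tau^2+\chi(B_\tau),
\qquad
h_\tau=\tfrac12A_\tau^2+\tfrac12(A_\tau+B_\tau)^2,
\]
so that
\[
f_\tau:=g_\tau-h_\tau=\tfrac12(A_\tau-B_\tau)^2+\chi(B_\tau)-B_\tau^2\ge0.
\]
The function \(h_\tau\) is \(1\)-strongly convex. With \(r=B_\tau/\sqrt\tau\),
\[
0\preceq\Hess\chi(B_\tau)
=\omega(r)\Hess(B_\tau^2)+2r\omega'(r)\grad B_\tau\grad B_\tau^\top
\preceq4\beta^2I.
\]
Hence \(G_\tau:=\Hess g_\tau\) satisfies \(3I\preceq G_\tau\preceq39\gamma^2I\).

From now on \(\tau\) is small. On \(\{B_\tau\le3\sqrt\tau\}\), which contains \(P\), we have
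\begin{equation}
\label{eq:layer}
A_\tau-B_\tau\ge\tfrac12\dist(0,P)>0.
\end{equation}
At the origin \(A_\tau<B_\tau\). So \(A_\tau=B_\tau\) at some point. There \(B_\tau>3\sqrt\tau\) by \eqref{eq:layer}, and thus \(\min f_\tau=0\).

\medskip\noindent
\emph{Step 3: the metric DC-PL inequality.}
Using \eqref{eq:layer} and \(\chi'(b)\le2b\), we obtain at every point
\[
f_\tau\le(A_\tau-B_\tau)^2,
\qquad
\grad f_\tau=(A_\tau-B_\tau)(\grad A_\tau-\zeta\grad B_\tau)
\quad\text{for some }\zeta\ge1.
\]
Inequality \eqref{eq:pl} with \(\sigma=\theta^2/6\) will therefore follow if, for all small \(\tau\),
\begin{equation}
\label{eq:slope}
\norm{\grad A_\tau(x)-\zeta\grad B_\tau(x)}_{G_\tau(x)^{-1}}^2\ge\theta^2/3
\qquad\text{for all }x\in\R^n,\ \zeta\ge1.
\end{equation}

On \(\{B_\tau\ge\sqrt\tau\}\), the distance \(d=\dist(x,P)\) satisfies \(d/\tau\to\infty\) uniformly as \(\tau\downarrow0\). Thus, for small \(\tau\),
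\[
\norm{\grad B_\tau(x)}
=\frac{\beta^2\norm{\mathbb E\,(I-\Pi)(x+\tau Z)}}{B_\tau(x)}
\ge\frac{\beta^2(d-\tau)}{\beta d+(\beta+1)\tau}\ge2\gamma.
\]
Since \(\norm{\grad A_\tau}\le\gamma\), the left side of \eqref{eq:slope} is at least \(1/39\ge\theta^2/3\) on this set.

On \(\{B_\tau<\sqrt\tau\}\), we have \(G_\tau(x)=3\,\mathbb E\,Q(x+\tau Z)\). Suppose that \eqref{eq:slope} fails at points \(z_\tau\) of this set along a sequence \(\tau\downarrow0\). Then \(\dist(z_\tau,P)\to0\). After passing to a subsequence, one of two cases occurs.

In the first case \(z_\tau\to z\in P\). Take \(\xi\) and \(\bar Q\) from Step~1. As \(P\) is polyhedral, its normal cones at points near \(z\) are contained in its normal cone at \(z\). Hence \(\ip{p-\Pi p}{\xi}\le0\) for all \(p\) near \(z\), and eventually \(\ip{\grad B_\tau(z_\tau)}{\xi}\le0\). Also \(\grad A_\tau(z_\tau)\to\grad A(z)\), and eventually \(G_\tau(z_\tau)\preceq3\bar Q\). By \eqref{eq:ascent}, for small \(\tau\) and all \(\zeta\ge1\),
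\[
\ip{\grad A_\tau(z_\tau)-\zeta\grad B_\tau(z_\tau)}{\xi}
>\theta\norm\xi_{\bar Q}\ge\frac{\theta}{\sqrt3}\norm\xi_{G_\tau(z_\tau)}.
\]
This implies \eqref{eq:slope} at \(z_\tau\), a contradiction.

In the second case, the first coordinate of \(z_\tau\) tends to \(+\infty\) and the others stay bounded. Then \(\ip{\grad A_\tau(z_\tau)}{e_1}\to1\) and \(\norm{e_1}_{G_\tau(z_\tau)}=\sqrt3\). Since \(e_1\) is a recession direction of \(P\), we have \(\ip{\grad B_\tau}{e_1}\le0\). The same contradiction follows with \(\xi=e_1\).

\medskip\noindent
\emph{Step 4: the iterates.}
As \(\tau\downarrow0\), the functions \(g_\tau\) and \(h_\tau\) converge locally uniformly to \(g_0=3q+B^2\) and \(h_0=q+\frac12(A+B)^2\). Because the functions are convex and \(g_0\) is differentiable, \(\grad g_\tau\to\grad g_0\) locally uniformly \cite[Theorem~25.7]{Rockafellar1970}. For \(\tau\ge0\), let \(H_\tau=(1-\eta)g_\tau+\eta h_\tau\), which is \(1\)-strongly convex.

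The set \(\partial B(x_l)\) consists of the normals to \(P\) at \(x_l\) of length at most \(\beta\). So (H2) gives \(\nu_l\in sA(x_l)\,\partial B(x_l)\), and hence
\[
\grad g_0(x_{l+1})=3(1-s)\grad q(x_l)+3\nu_l
\in(3-\eta)\grad q(x_l)+\eta A(x_l)\,\partial B(x_l)\subset\partial H_0(x_l).
\]
Thus \(x_l\) is the unique minimizer of \(H_0-\ip{\grad g_0(x_{l+1})}{\cdot}\).

We now run the scheme backwards. Set \(x_N^\tau=x_N\), and let \(x_l^\tau\) minimize \(H_\tau-\ip{\grad g_\tau(x_{l+1}^\tau)}{\cdot}\). Then \(\grad g_\tau(x_{l+1}^\tau)=\grad H_\tau(x_l^\tau)\), which is \eqref{eq:dca}. Minimizers of \(1\)-strongly convex functions converge when the functions converge locally uniformly. By backward induction, \(x_l^\tau\to x_l\) for every \(l\), and so \(f_\tau(x_l^\tau)\to q(x_l)\). Any sufficiently small \(\tau\) gives the result.
\end{proof}

\section{A Lower Bound for Arbitrarily Many Steps}
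\label{sec:lower}

We now construct a configuration satisfying (H1)--(H3) along which \(q\) decreases slowly. Advancing by one coordinate per iteration is a classical device in lower bounds \cite{Nesterov2004,YueFangLin2023}, and smoothing a nonsmooth extremal pair was used for Bregman methods in \cite{Dragomir2022}. The increments of order \(r^{-1/2}\) below are modeled on the square-root factorization of the triangular all-ones matrix; see, for example, \cite{Fichtenberger2023}.

\subsection{The configuration}

Given \(\eta\in(0,1]\) and \(\gamma\), set
\begin{equation}
\label{eq:parameters}
s=\frac\eta3,\qquad m=\lceil1/s\rceil,\qquad T^2=\frac{\gamma}{16s},\qquad
0<\delta\le T^{-2},\qquad\rho=1-\delta.
\end{equation}
We assume that
\begin{equation}
\label{eq:large}
\gamma\ge\Gamma(1+\log m).
\end{equation}
Here \(\Gamma\ge100\) is an absolute constant. A second absolute constant \(\alpha\in(0,\frac12]\) appears below. We fix \(\alpha\) first and \(\Gamma\) afterwards. The constants implied by \(\lesssim\), \(\gtrsim\), \(\asymp\) and \(O(\cdot)\) in the construction and in its two lemmas depend on no parameter, not even on \(\alpha\) or \(\Gamma\). From \(1\le sm\le4/3\) we get
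\begin{equation}
\label{eq:basic}
T^2\asymp\gamma m,\qquad m\delta\le\frac m{T^2}\le\frac{22}\gamma,\qquad
\rho^m\ge\frac12,\qquad1-\rho^2\le\frac s2,\qquad\rho^{-2}-1\le3\delta.
\end{equation}

Let \(k_0=m+\lceil T^2\rceil\) and \(J=\{i\in\Z:|i|\le N+k_0+m+\lceil1/\delta\rceil\}\). We work in \(\R\times\R^J\times\R^J\) and write \(x=(x^1,x^u,x^w)\). The set \(W\) is the last block, which we specify through \(\hat x^w\). Sums over \(i\) run over \(J\). For integers \(k,r\), define
\[
\lambda_{k,i}=\rho^{k+|i-k|},
\qquad
b(r)=\sgn(r)\sqrt{\min\{|r|,m\}},
\qquad
w_{k,i}=\lambda_{k,i}\,b(i-k).
\]
The \emph{base points} \(x_k\), for \(-k_0-m\le k\le N\), are given by
\begin{equation}
\label{eq:base}
x_k^1=\max\{-k,0\},\qquad x_k^u=T\lambda_k,\qquad\hat x_k^w=w_k.
\end{equation}
The points \(x_0,\dots,x_N\) are the intended iterates. The block \(x^u\) carries most of the value of \(q\), and the block \(x^w\) slows the scheme down.

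Ascending directly from \(x_k\) to \(x_{k-1}\) would cost a factor \(\log m\) in the final bound. We therefore add a shorter route from \(x_k\) to \(x_{k-m}\). For \(-k_0\le k\le N\) and integers \(0\le t\le m\), define \(v=v_{k,t}\) by
\begin{equation}
\label{eq:route}
v^1=x_k^1,\qquad
v^u=T\Bigl(\lambda_k+\frac{\alpha t}{m}(\lambda_{k-m}-\lambda_k)\Bigr),\qquad
\hat v^w_{k-r}=
\begin{cases}
w_{k,k-r},&r<0,\\
\rho^k(\sqrt t-\sqrt r),&0\le r\le t,\\
(1-t^2/r^2)\,w_{k,k-r},&r>t.
\end{cases}
\end{equation}
Then \(v_{k,0}=x_k\), and we also write \(v_{k,0}=x_k\) for the base points with \(k<-k_0\). Let \(\cV\) be the set of all points \(v_{k,t}\). The negative coordinates of \(v_{k,t}^w\) are exactly those with \(i<k-t\), and the block \(x^u\) is positive on \(P\). So (H1) holds.

We record some elementary facts. First,
\begin{equation}
\label{eq:lambda-step}
\lambda_{k+1,i}=\rho^2\lambda_{k,i}\quad(i\le k),
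\qquad
\lambda_{k+1,i}=\lambda_{k,i}\quad(i>k),
\qquad
\norm{\lambda_k}\asymp\rho^k/\sqrt\delta.
\end{equation}
For \(v=v_{k,t}\), we have \(T\lambda_k\le v^u\le4T\lambda_k\) and \(|\hat v^w_i|\le2\sqrt m\,\lambda_{k,i}\). Also \(v^1\le k_0+m\le4T^2\le4T/\sqrt\delta\), and \(v^1=0\) unless \(\rho^k>1\). Hence
\begin{equation}
\label{eq:size}
A(v_{k,t})\asymp T\rho^k/\sqrt\delta.
\end{equation}
Next, for indices \(l,j\) of base points, put
\[
E_{lj}=\rho^{2\max\{l,j\}},
\qquad
S_{lj}=\ip{\lambda_l}{\lambda_{j-1}-\lambda_j}=(\rho^{-2}-1)\sum_{i<j}\lambda_{l,i}\lambda_{j,i}.
\]
We have \(\lambda_{l,i}\lambda_{j,i}=E_{lj}\rho^{2d}\), where \(d\) is the distance from \(i\) to the interval with endpoints \(l\) and \(j\). At least \(1/\delta\) indices of \(J\) lie below that interval. Summing a geometric series gives
\begin{equation}
\label{eq:S}
\tfrac12E_{lj}\le S_{lj}\le\bigl(1+3\delta\max\{j-l,0\}\bigr)E_{lj}.
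\end{equation}

\subsection{The normal-cone condition}

\begin{lemma}
\label{lem:normal}
If \(\alpha\) is small enough and \(\Gamma\) is large enough, then \textup{(H2)} holds.
\end{lemma}

\begin{proof}
Fix \(0\le l<N\). Let \(a(r)=\min\{|r|+1,m\}^{-1/2}\). For \(0\le r<m\) we have \(\frac12a(r)\le b(r+1)-b(r)\le a(r)\), and this difference vanishes for \(r\ge m\).

\medskip\noindent
\emph{Step 1: the vector \(\nu_l\).}
Clearly \(\nu_l^1=0\). By \eqref{eq:basic} and \eqref{eq:lambda-step},
\begin{equation}
\label{eq:nu-u}
\tfrac12sT\lambda_l\le\nu_l^u\le sT\lambda_l.
\end{equation}
Put \(p_i=w_{l+1,i}-(1-s)w_{l,i}\). Then \(\nu^w_{l,i}=\gamma p_i\) for \(i\le l\), and \(\nu^w_{l,i}=p_i\) for \(i>l\). With \(r=|i-l|\),
\[
\frac{p_i}{\lambda_{l,i}}=
\begin{cases}
-\rho^2\bigl(b(r+1)-b(r)\bigr)-\bigl(s-(1-\rho^2)\bigr)b(r),&i\le l,\\
sb(r)-\bigl(b(r)-b(r-1)\bigr),&i>l.
\end{cases}
\]
It follows that
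\begin{equation}
\label{eq:p}
|p_i|\lesssim\lambda_{l,i}a(l-i),
\qquad
p_i\le-\tfrac14\lambda_{l,i}a(l-i)\quad(i\le l),
\qquad
p_i\le\frac{2\lambda_{l,i}}{\sqrt m}\quad(i>l).
\end{equation}
Since \(1+\log m\le\gamma\lesssim1/(m\delta)\), we get \(\norm p^2\lesssim\rho^{2l}/(m\delta)\). By \eqref{eq:size}, \(s^2A(x_l)^2\asymp\gamma\rho^{2l}/(m\delta)\). So \(\norm p\le sA(x_l)\) for large \(\Gamma\), and
\[
\norm{\nu_l}\le\norm{\nu_l^u}+\gamma\norm p\le(1+\gamma)sA(x_l)<3\gamma sA(x_l).
\]

\medskip\noindent
\emph{Step 2: the base points.}
Consider an edge \(x_{j-1}-x_j\), and put \(d_i=w_{j-1,i}-w_{j,i}\). The last block of the edge has entries \(d_i/\gamma\) for \(i<j\) and \(d_i\) for \(i\ge j\). With \(r=|i-j|\),
\[
d_i=
\begin{cases}
\lambda_{j,i}\bigl(b(r+1)-b(r)\bigr),&i\ge j,\\
\lambda_{j,i}\bigl(b(r)-b(r-1)\bigr)-(\lambda_{j-1,i}-\lambda_{j,i})\,b(r-1),&i<j.
\end{cases}
\]
Therefore
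\[
\sum_i|p_id_i|\lesssim E_{lj}\sum_{|i-j|\le m}a(l-i)a(j-i)
+\sum_i\sqrt m\,a(l-i)\lambda_{l,i}(\lambda_{j-1,i}-\lambda_{j,i}).
\]
The sum of \(a^2\) over any \(2m+1\) consecutive integers is \(O(1+\log m)\), so Cauchy-Schwarz bounds the first sum by \(O(1+\log m)\). In the second sum, the indices with \(|l-i|\ge m\) contribute at most \(S_{lj}\), and the others contribute \(O(m\delta E_{lj})\). Hence
\begin{equation}
\label{eq:error}
\sum_i|p_id_i|\lesssim(1+\log m)S_{lj}\le\frac\gamma\Gamma S_{lj}.
\end{equation}

We now evaluate \(\ip{\nu_l}{x_{j-1}-x_j}\). By \eqref{eq:nu-u} and \(sT^2=\gamma/16\), the middle block contributes between \(\frac\gamma{32}S_{lj}\) and \(\frac\gamma{16}S_{lj}\). In the last block, the product \(p_id_i\) has coefficient \(\gamma\) if \(j\le i\le l\), and coefficient \(1\) or \(1/\gamma\) otherwise.

If \(j>l\), no coefficient equals \(\gamma\). For large \(\Gamma\), \eqref{eq:S} and \eqref{eq:error} give
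\[
\ip{\nu_l}{x_{j-1}-x_j}\ge\frac\gamma{64}S_{lj}\ge\frac\gamma{128}E_{lj}.
\]
If \(j\le l\), then \(p_id_i\le0\) for \(j\le i\le l\). Let \(M=\min\{l-j+1,m\}\). For \(j\le i<j+M\), both \(a(l-i)\) and \(a(i-j)\) are at least \(M^{-1/2}\), so \(p_id_i\le-E_{lj}/(8M)\) by \eqref{eq:p}. Since \(S_{lj}\le E_{lj}\), for large \(\Gamma\) we get
\[
\ip{\nu_l}{x_{j-1}-x_j}\le\Bigl(\frac1{16}-\frac18+O(1/\Gamma)\Bigr)\gamma E_{lj}\le-\frac\gamma{128}E_{lj}.
\]
We sum over the edges between \(x_k\) and \(x_l\), for which \(E_{lj}\ge E_{lk}\). This yields
\begin{equation}
\label{eq:slack}
\ip{\nu_l}{x_k-x_l}\le-\frac\gamma{128}|k-l|\,E_{lk}.
\end{equation}

\medskip\noindent
\emph{Step 3: the remaining points.}
Let \(1\le t\le m\) and \(\pi=v_{k,t}-x_k\). For \(k-m<j\le k\) we have \(E_{lj}\le4E_{lk}\). Using \eqref{eq:S}, \eqref{eq:nu-u} and \(t\delta\le1\), we find
\[
\ip{\nu_l^u}{\pi^u}\le\frac\gamma{16}\,\frac{\alpha t}m\sum_{j=k-m+1}^kS_{lj}
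\lesssim\alpha\gamma\bigl(t+|k-l|\bigr)E_{lk}.
\]
In the last block, \(0\le\pi_i^w\le\hat v^w_{k,t,i}-w_{k,i}\). With \(r=k-i\), the ratio \(\pi_i^w/\lambda_{k,i}\) is therefore zero for \(r<0\), is \(O(\sqrt t)\) for \(0\le r\le t\), and is at most \(t^2r^{-3/2}\) for \(r>t\). These ratios sum to \(O(t^{3/2})\), so \eqref{eq:p} gives
\[
\sum_{i>l}\nu_{l,i}^w\pi_i^w\lesssim m^{-1/2}t^{3/2}E_{lk}\le tE_{lk}.
\]
All terms \(\nu^w_{l,i}\pi^w_i\) with \(i\le l\) are nonpositive. If \(|k-l|\le t/2\), consider those with \(i=k-r\) and \(\lfloor t/2\rfloor\le r<t\). For them,
\[
i\le l,\qquad a(l-i)\ge(2t)^{-1/2},\qquad
\pi_i^w\ge\lambda_{k,i}\frac{t-r}{2\sqrt t},\qquad
\lambda_{l,i}\lambda_{k,i}\ge\tfrac14E_{lk}.
\]
By \eqref{eq:p}, their sum is at most \(-c\gamma tE_{lk}\) for a numerical constant \(c>0\). If \(|k-l|>t/2\), then \eqref{eq:slack} already supplies a negative term of this size. In both cases, for a numerical constant \(c'>0\),
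\[
\ip{\nu_l}{v_{k,t}-x_l}\le-\bigl(c'-O(\alpha)-O(1/\gamma)\bigr)\,\gamma\bigl(t+|k-l|\bigr)E_{lk}.
\]
This is negative when \(\alpha\) is small and \(\Gamma\) is large.
\end{proof}

\subsection{The ascent condition}

We fix \(\alpha\) as in Lemma~\ref{lem:normal}.

\begin{lemma}
\label{lem:ascent}
If \(\Gamma\) is large enough, then \textup{(H3)} holds with \(\theta=c_1T\sqrt\delta\), where \(c_1\in(0,\frac14]\) is an absolute constant.
\end{lemma}

\begin{proof}
Let \(v=v_{k,t}\), and let \(z\in P_v\) satisfy \(A(z)\le2A(v)\). The points \(v_{k',t'}\) that generate \(P_v\) satisfy \(k'-t'\le k-t\), and hence \(k'\le k+m\).

Suppose first that \(k<-k_0\), and take \(v'=v+e_1\). Then \(k'\le-T^2\) for all these generators, so \(\ip{\grad q(z)}{e_1}=z^1\ge T^2\). Since \(|k|\le4T^2\le4/\delta\), \eqref{eq:size} gives \(A(v)\lesssim T/\sqrt\delta\). This proves (H3) at \(v\) for small \(c_1\).

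Now let \(k\ge-k_0\). If \(t<m\), take \(v'=v_{k,t+1}\) and \(\xi=v'-v\). If \(t=m\), take \(v'=x_{k-m}\) and \(\xi=(v'-v)/m\). We shall prove that
\begin{equation}
\label{eq:goal}
\norm\xi_{Q(v)}\lesssim\rho^k,
\qquad
\ip{\grad q(z)}{\xi}\ge\frac\alpha{16}T^2\rho^{2k}.
\end{equation}
Together with \eqref{eq:size}, these bounds imply the lemma.

\medskip\noindent
\emph{Step 1: the length of \(\xi\).}
We have \(0\le\xi^1\le1\), and \(\xi^1=0\) unless \(k<m\). So \(\xi^1\le2\rho^k\). Next,
\[
\xi^u=\frac{\alpha'T}{m}(\lambda_{k-m}-\lambda_k),
\qquad\alpha'\in\{\alpha,1-\alpha\}.
\]
Since \(0\le\lambda_{k-m}-\lambda_k\le(\rho^{-2m}-1)\lambda_k\lesssim m\delta\lambda_k\), we get \(\norm{\xi^u}\lesssim T\sqrt\delta\,\rho^k\le\rho^k\).

Let \(y\) be the last block of \(Q(v)^{1/2}\xi\). Each negative coordinate of \(v\) is nonpositive in \(v'\), and each nonnegative one remains nonnegative. So \(y\) is the difference of the vectors \(\hat x^w\) at \(v'\) and at \(v\), divided by \(m\) when \(t=m\). We claim that
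\begin{equation}
\label{eq:y}
|y_i|\lesssim\lambda_{k,i}\bigl(\psi(k-i)+\delta\sqrt m\bigr),
\qquad
\psi(r):=\frac{t+1}{(t+1+|r|)^{3/2}}.
\end{equation}
Write \(r=k-i\). If \(t<m\), then
\[
y_i=0\quad(r<0),\qquad
y_i=\rho^k(\sqrt{t+1}-\sqrt t)\quad(0\le r\le t),\qquad
y_i=\lambda_{k,i}\,b(r)\frac{2t+1}{r^2}\quad(r>t).
\]
If \(t=m\), then \(y_i=0\) for \(r\le-m\), and \(|y_i|\lesssim\lambda_{k,i}/\sqrt m\) for \(|r|\le2m\), while
\[
|y_i|=\frac{\lambda_{k,i}}{\sqrt m}\Bigl(\rho^{-2m}-1+\frac{m^2}{r^2}\Bigr)\qquad(r>2m).
\]
Each of these expressions satisfies \eqref{eq:y}. Moreover, \(\sum_{r\in\Z}\psi(r)^2\lesssim1\) and \(\sum_{r\in\Z}\psi(r)\lesssim\sqrt m\). Hence \(\norm y\lesssim\rho^k(1+\sqrt{m\delta})\lesssim\rho^k\), which proves the first bound in \eqref{eq:goal}.

\medskip\noindent
\emph{Step 2: the slope along \(\xi\).}
The first coordinate contributes \(z^1\xi^1\ge0\). From \(k'\le k+m\) we get \(z^u\ge T\lambda_{k+m}\ge\frac14T\lambda_k\). By \eqref{eq:S},
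\[
\ip{z^u}{\xi^u}\ge\frac{\alpha T^2}{4m}\sum_{j=k-m+1}^kS_{kj}\ge\frac\alpha8T^2\rho^{2k}.
\]
Every \(x\in\cV\) satisfies \(|\hat x_i^w|\le\sqrt m\,\rho^i\). This confines \(x_i^w\) to an interval, so it also holds for \(z\). Furthermore, \(Q(z)\preceq Q(v)\) and \(\rho^i\lambda_{k,i}\le\rho^{2k}\). By \eqref{eq:y} and Cauchy-Schwarz, the contribution of the last block has absolute value at most
\[
\sum_i|\hat z_i^w|\,|y_i|
\lesssim\sqrt m\,\rho^{2k}\sum_r\psi(r)+\delta\sqrt m\,\norm{\lambda_k}A(z)
\lesssim(m+T\sqrt m)\rho^{2k}
\lesssim\frac{T^2\rho^{2k}}{\sqrt\gamma}.
\]
For large \(\Gamma\), this is at most \(\frac\alpha{16}T^2\rho^{2k}\). The second bound in \eqref{eq:goal} follows.
\end{proof}

\subsection{Iteration complexity}

\begin{theorem}
\label{thm:lower}
There are absolute constants \(c_0,C_0>0\) and \(\sigma_0\in(0,\frac12]\), with \(C_0\sigma_0\le\frac12\), that have the following property. Let
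\[
\kappa\ge1,\qquad0<\sigma\le\sigma_0,\qquad e^{-c_0\sqrt\kappa}\le\eta\le1,\qquad N\ge1.
\]
Then there are \(n=O(N+\sqrt\kappa/(\eta\sigma))\), a \(C^\infty\) pair \((g,h)\in\cF_n(\kappa,\sigma)\), and a point \(x_0\) with \(\Delta(x_0)>0\), such that the iterates \eqref{eq:dca} satisfy
\[
\Delta(x_{k+1})\ge\Bigl(1-C_0\frac{\eta\sigma}{\sqrt\kappa}\Bigr)\Delta(x_k),
\qquad0\le k<N.
\]
\end{theorem}

\begin{proof}
Fix \(\Gamma\) and \(c_1\) as in Lemmas~\ref{lem:normal} and~\ref{lem:ascent}. Take \(c_0=1/(8\Gamma)\) and \(\sigma_0\le c_1^2/6\).

If \(\sqrt\kappa<24\Gamma\), use \(g(x)=x^2/2\) and \(h(x)=(1-\sigma)x^2/2\) on \(\R\). Each step multiplies the gap by \((1-\eta\sigma)^2\ge1-48\Gamma\eta\sigma/\sqrt\kappa\).

If \(\sqrt\kappa\ge24\Gamma\), put \(\gamma=\sqrt{\kappa/13}\). Since \(m\le4/\eta\),
\[
\Gamma(1+\log m)\le\Gamma(3+c_0\sqrt\kappa)\le\sqrt\kappa/4\le\gamma,
\]
so \eqref{eq:large} holds. Choose
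\[
\delta=\frac{6\sigma}{c_1^2T^2}=\frac{32\,\eta\sigma}{c_1^2\gamma}.
\]
Then \(\delta\le T^{-2}\), and \(\theta=c_1T\sqrt\delta\) satisfies \(\theta\le\frac14\) and \(\theta^2/6=\sigma\). The configuration satisfies (H1)--(H3), and its dimension is \(1+2|J|=O(N+1/\delta)\).

For the base points with \(0\le k\le N\),
\[
2q(x_k)=\rho^{2k}\sum_{r\in J-k}\rho^{2|r|}\bigl(T^2+b(r)^2\bigr).
\]
The sum is \(\gtrsim T^2/\delta\). When \(k\) increases by one, it gains one term and loses one term, which is at most \(2T^2\). Hence \(q(x_{k+1})>(1-C\delta)q(x_k)\) for an absolute constant \(C\). For small \(\varepsilon\), Proposition~\ref{prop:realization} provides a smooth pair in \(\cF_n(\kappa,\sigma)\) with iterates whose gaps satisfy the same strict inequalities. It remains to choose \(C_0\) large enough for both cases, and to decrease \(\sigma_0\) so that \(C_0\sigma_0\le\frac12\).
\end{proof}

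\begin{corollary}
\label{cor:complexity}
Let \(\kappa\ge1\), \(0<\sigma\le\sigma_0\) and \(0<\varepsilon\le\frac12\). Let \(N_\varepsilon(\eta)\) be the least \(N\) with \(R_N(\kappa,\sigma,\eta)\le\varepsilon\). Then, with absolute implied constants,
\[
N_\varepsilon(\eta)=\Theta\Bigl(\frac{\sqrt\kappa}{\eta\sigma}\log\frac1\varepsilon\Bigr)
\qquad\text{for }e^{-c_0\sqrt\kappa}\le\eta\le1,
\]
and \(N_\varepsilon(\eta)=\Omega(N_\varepsilon(1))\) for every \(\eta\in(0,1]\).
\end{corollary}

\begin{proof}
In the stated range of \(\eta\), Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\[
e^{-2C_0N\eta\sigma/\sqrt\kappa}\le R_N(\kappa,\sigma,\eta)\le e^{-N\eta\sigma/\sqrt\kappa},
\]
which proves both claims in that range. For smaller \(\eta\) we have \(\eta\le1/(c_0\sqrt\kappa)\). The quadratic pair from the previous proof then gives \(R_N\ge(1-\eta\sigma)^{2N}\ge e^{-4N\sigma/(c_0\sqrt\kappa)}\).
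\end{proof}

On the instance of Theorem~\ref{thm:lower}, the flow from \(x_0\) reduces the gap at least by the factor \(e^{-2\sigma t}\). At the matching times \(t=k\eta\), \(k\le N\), the scheme retains at least a fraction \(e^{-2C_0\sigma t/\sqrt\kappa}\) of it. This is consistent with the convergence of the scheme to the flow on each fixed problem \cite[Theorem~2.2]{Niu2026}, because our instance depends on \(\eta\).

\section{Conclusion}
\label{sec:conclusion}

Under a global metric DC-PL inequality, damped DCA is slower than the guaranteed rate of its flow by at most a factor of order \(\sqrt\kappa\). For \(\sigma\le\sigma_0\) and \(\eta\ge e^{-c_0\sqrt\kappa}\), this factor is attained over arbitrarily long horizons in high dimension. The constant \(\sigma\) alone therefore does not measure the quality of a decomposition for the discrete algorithm: the variation of the metric matters as well. In this class, the preference for \(\eta=\frac12\) is a feature of the estimate \eqref{eq:niu}. The full step has a better one-step factor and, for \(\sigma\le\sigma_0\), is worst-case optimal among constant relaxations in \((0,1]\) up to an absolute factor.

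The lower bound has limits. The instance depends on \(\eta\) and \(N\), its starting point is specially chosen, and the Hessian of \(h\) is not bounded uniformly over the construction. We have not determined the worst-case long-run rate for \(\eta<e^{-c_0\sqrt\kappa}\), for \(\sigma>\sigma_0\), in a fixed dimension \(n\ge2\), or for adaptive relaxation rules.

\end{document}
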